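# When Independent Inputs Give Root-n Estimators of the Gradient and Hessian of a Joint Probability Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of the derivatives of a joint probability function converge more slowly than $n^{-1/2}$. We show that independence among the inputs can remove this loss, even when their distributions are unknown and very rough. We assume that the constraints are known and smooth, that the inputs are independent bounded random vectors whose densities have a known $L^2$ smoothness $s>0$, and that the active constraints satisfy a rank condition. If every active constraint depends on at least $r\ge3$ inputs, the gradient can be estimated at rate $n^{-1/2}$, uniformly in the decision, for every $s>0$. With two inputs this is in general impossible for $s<1/4$. Under a stronger rank condition, the Hessian exists when $rs>1$ and can be estimated at rate $n^{-1/2}$ when $(r-1)s>1$. This threshold is sharp, and we find the exact worst-case rate for $1/r<s<1/(r-1)$. For nondegenerate chance constrained programs we obtain asymptotically normal solutions and an asymptotically exact constraint buffer. The results concern the number of observations, not computing time.

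## 1 Introduction

A chance constrained program (CCP) has the form

$$\min_{x\in X} f(x)\quad\text{subject to}\quad h(x)=\Pr\{c_1(x,\xi)\ge0,\ldots,c_m(x,\xi)\ge0\}\ge1-\alpha. \tag{1}$$

Nonlinear programming methods and sensitivity analysis both need derivatives of the joint probability function $h$. We ask how accurately $\nabla h$ and $\nabla^2h$ can be recovered when the distribution of $\xi$ is seen only through $n$ observations.

Hong and Jiang (2017) express these derivatives as integrals over the sets where one or two constraints are active. These sets have probability zero, so their estimators use a kernel of bandwidth $\delta\to0$. The standard error of the gradient estimator is of order $(n\delta)^{-1/2}$, which is $n^{-2/5}$ for the bandwidth in their experiments. Peña-Ordieres et al. (2020) use a related smoothing. Hong and Jiang leave open the convergence rate of the resulting solutions and the choice of a buffer for $\alpha$.

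There are two established ways to reach the rate $n^{-1/2}$. The first uses knowledge of the input distribution. It includes conditional Monte Carlo (Fu et al. 2009, Feng and Liu 2016) and the generalized likelihood ratio method (Peng et al. 2018).

The second uses independence, and it is the closest to our work. Simulation models are usually driven by independent inputs, so observations of different inputs may be recombined. Frees (1994), Schick and Wefelmeyer (2004), and Giné and Mason (2007) show that a kernel estimator applied to all recombinations estimates the density of an output at rate $n^{-1/2}$, provided its bias is small enough. Sherman (1993) obtains a related gain for optimizers.

The second approach needs a minimum amount of smoothness. For a sum of $r$ inputs of smoothness $s$, the usual bounds are $\delta^{rs}$ for the bias and $1/(n^r\delta)$ for the last variance term. Both are of parametric size only if $s\ge1/(2r(r-1))$. For $r=2$ this is the threshold $1/4$ of Bickel and Ritov (1988), which no estimator can overcome. One might therefore expect a positive threshold for every $r$. We show that there is none once $r\ge3$.

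For smooth constraints and independent bounded inputs, and under the rank conditions stated below, our contributions are the following.

1. With three or more inputs in each active constraint, $\nabla h$ is estimable at rate $n^{-1/2}$ for every $s>0$. The constraints may be nonlinear, and each input may be a vector with dependent components (Theorem 1).

2. With at least $r\ge3$ inputs in each active constraint, $\nabla^2h$ is estimable at rate $n^{-1/2}$ if $s>1/(r-1)$, and at rate $(\log n/n)^{(rs-1)/(2s)}$ if $1/r<s<1/(r-1)$ (Theorem 2).

3. Under second-order nondegeneracy, the solution of (1) has a root-$n$ asymptotically normal estimator, and we determine the buffer needed for a prescribed limiting probability of feasibility (Theorem 3).

4. The number three, the threshold $1/(r-1)$, and the rate below that threshold cannot be improved in general, even for linear constraints (Theorem 4).

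The main observation is that, when one input is frozen, a surface integral becomes a bounded operator between functions of two other inputs. Averages of random operators concentrate with only a logarithmic dependence on their dimension. The cost $1/\delta$ of working at resolution $\delta$ is thereby replaced by $\log(1/\delta)$. This is the mechanism of the theorem of Alon and Roichman (1994), as proved by Landau and Russell (2004). We combine it with minimum distance estimation (Yatracos 1985). Replacing a sparse set by a density that the relevant test functions cannot distinguish from it is also the idea behind the transference principle of Green and Tao (2008).

Sections 2 and 3 treat the gradient and the Hessian, and Section 3.4 treats CCPs. Section 4 contains examples and lower bounds, and Section 5 concludes.

## 2 Analysis of Gradient

### 2.1 Background

We observe i.i.d. copies $\xi^1,\ldots,\xi^n$ of $\xi$, where $n\ge3$.

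**Assumption 1.** *The vector $\xi=(\xi_1,\ldots,\xi_k)$ consists of independent inputs $\xi_j\in[0,1]^{k_j}$. For known $s\in(0,1)$ and $B$, the density $p_j$ of $\xi_j$ lies in the class $\mathcal P_j$ of densities supported in $[0,1]^{k_j}$ such that*

$$\|p\|_2\le B,\qquad \|p(\cdot+v)-p\|_2\le B|v|^s\quad\text{for all }v\in\mathbb R^{k_j}. \tag{2}$$

**Assumption 2.** *The set $X\subset\mathbb R^d$ is compact, and the functions $c_i(x,z)$ are known and infinitely differentiable.*

The densities may be discontinuous or unbounded. For instance, bounded densities of bounded variation satisfy (2) with $s=1/2$. Assumptions 1 and 2 are in force throughout.

Consider a point $(x,z)\in X\times\prod_j[0,1]^{k_j}$ at which all $c_i\ge0$, and call $i$ *active* if $c_i(x,z)=0$. A combination $\sum_i\theta_i\nabla_zc_i(x,z)$ *involves* input $j$ if its $z_j$-component is nonzero. Let $w_u$ be the least number of inputs involved in a combination, with $\theta\neq0$, of at most $u$ active gradients at any such point. Set $w_u=k$ if no constraint is ever active. Then $w_1\ge w_2\ge w_3$.

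**Assumption 3.** *$w_1\ge3$ and $w_2\ge2$.*

The first inequality says that each active constraint depends to first order on at least three inputs. The inequality $w_u\ge2$ says that any $u$ or fewer active gradients remain linearly independent when one input is frozen.

We write $\|F\|_{C^q}=\max_{|\beta|\le q}\sup_{x\in X}|\partial_x^\beta F(x)|$. Constants $C$ may depend on the constraints, the dimensions, $X$, $s$ and $B$. They do not depend on $n$, on the densities, or on the bandwidths and frequencies introduced below.

*Frequencies.* Regard functions of $z_j$ as elements of $L^2([-\pi,\pi]^{k_j})$. For $\lambda\in\{1,2,4,\ldots\}$, let $V_\lambda$ be the real trigonometric polynomials whose frequencies satisfy $|\omega|_\infty<\lambda$. Write $g=\sum_\lambda g_\lambda$, where $g_1$ is the constant term and, for $\lambda\ge2$, $g_\lambda$ contains the frequencies $\lambda/2\le|\omega|_\infty<\lambda$. Parseval's identity and (2), with shifts of length $1/\lambda$ along the axes, give

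$$\|p_\lambda\|_2\le C\lambda^{-s}\qquad(p\in\mathcal P_j). \tag{3}$$

*Localization.* Cover $X\times\prod_j[0,1]^{k_j}$ by finitely many small open cubes centered in this set, with all $z$-coordinates inside $(-\pi,\pi)$. Take a subordinate smooth partition of unity $\{\chi\}$ whose sum is one near the set.

Choose the cubes so small that a constraint that is nonzero at the center keeps its sign. Cubes on which some constraint is negative in this way contribute nothing, and we discard them. For each remaining cube, let $I$ be the active set at its center.

We will freeze one input $l\in\{1,\ldots,k\}$. The value $l=0$ means that no input is frozen. For $S\subset I$, a *base* is a set $A$ of $|S|$ scalar coordinates outside input $l$ such that $(\partial c_i/\partial z_a)_{i\in S,a\in A}$ is nonsingular at the center. We also choose the cubes so small that every such matrix stays within half its least singular value of its value at the center. With the other variables fixed, the map $z_A\mapsto(c_i)_{i\in S}$ is then injective, and its Jacobian determinant is bounded away from zero.

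Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $H_\delta=H(\cdot/\delta)$ and $K_\delta=H_\delta'$. For a base $A$, a change of variables gives

$$\int\prod_{i\in S}K_\delta(c_i)\,dz_A\le C \tag{4}$$

on every section of the cube.

For a tuple of functions $g=(g_j)_{j\ne l}$, define

$$D_l(x,t;g)=\sum_\chi\int\chi(x,z)\prod_{i\in I}1_{\{c_i(x,z)\ge0\}}\prod_{j\ne l}g_j(z_j)\,dz_{-l}\ \Big|_{z_l=t}.$$

There is no argument $t$ when $l=0$. For $x$ near $X$ and $t\in[0,1]^{k_l}$, we have $D_0(x;p)=h(x)$ and

$$D_l(x,t;p)=h_l(x,t):=\Pr\{c_1\ge0,\ldots,c_m\ge0\mid\xi_l=t\}.$$

Let $D_l^\delta$ be the same expression with $H_\delta(c_i)$ in place of the indicators. The kernel serves only in the proofs.

For $\boldsymbol\lambda=(\lambda_j)_{j\ne l}$, put $\Lambda=\max_j\lambda_j$ and $\pi_\tau(\boldsymbol\lambda)=\prod_j\lambda_j^{-\tau}$. Let $\mathcal G_{\boldsymbol\lambda}$ be the set of tuples with $g_j\in V_{\lambda_j}$ and $\|g_j\|_2\le1$.

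**Lemma 1.** *Let $q\in\{1,2\}$, $w_{q+1}\ge2$ and $g\in\mathcal G_{\boldsymbol\lambda}$. Then $D_l^\delta(\cdot,t;g)\to D_l(\cdot,t;g)$ in $C^q(\mathbb R^d)$ as $\delta\to0$. The derivatives of the limit of order at most $q$ are Lipschitz in $x$ with constant $C\Lambda^C$.*

*Proof.* A derivative of $D_l^\delta$ of order at most $q+1$ is a finite sum of terms

$$\int a\prod_{i\in I}H_\delta^{(e_i)}(c_i)\,dz_{-l},\qquad \sum_ie_i\le q+1.$$

Here $a$ is smooth and compactly supported in a cube, and its derivatives of any fixed order are bounded by $C\Lambda^C$. The set $S=\{i:e_i\ge1\}$ has a base because $w_{q+1}\ge2$.

Suppose that $e_i\ge2$ for some $i$. The base provides a smooth vector field $v$ in the unfrozen variables with $v\cdot\nabla c_i=1$ and $v\cdot\nabla c_{i'}=0$ for $i'\in S\setminus\{i\}$. Integrate by parts along $v$. This lowers $e_i$ by one. The derivative falls either on $av$ or on a factor whose order was zero. The new terms have the same form, and $\sum_i(e_i-1)_+$ has decreased.

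After at most $q$ steps all $e_i\le1$, and (4) bounds each term by $C\Lambda^C$. Thus $D_l^\delta$ is bounded in $C^{q+1}$, uniformly in $\delta$. Each $c_i$, $i\in I$, has a base, so its zero set in the cube is null on every slice $z_l=t$. Hence $D_l^\delta\to D_l$ pointwise, and the Arzelà–Ascoli theorem completes the proof. □

### 2.2 A Matrix Bound for Surface Integrals

Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent random signs. We use two standard facts.

First, let $M_\nu$ be fixed $d_1\times d_2$ matrices and $v=\sum_\nu\|M_\nu\|^2$, in the operator norm. Then $\Pr\{\|\sum_\nu\varepsilon_\nu M_\nu\|\ge u\}\le(d_1+d_2)e^{-u^2/(2v)}$ (Tropp 2015, Theorem 4.1.1). Integration gives

$$\mathrm E\Big\|\sum_\nu\varepsilon_\nu M_\nu\Big\|^2\le2v\,\big(1+\log(d_1+d_2)\big). \tag{5}$$

Second, suppose that $|F(x,t)-F(x',t)|\le L|x-x'|^\theta$ for all $t$ and all $x,x'\in X$. For $\rho\le1$, Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) gives

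$$\mathrm E\sup_{|x-x'|\le\rho}\Big|\sum_\nu\varepsilon_\nu\big(F(x,t_\nu)-F(x',t_\nu)\big)\Big|\le C_\theta L\rho^\theta\sqrt{n\log(2/\rho)}. \tag{6}$$

Now fix a cube, a point $x$, a set $S\subset I$ with $|S|\le2$, and a measurable function $a$ that vanishes off the cube and satisfies $|a|\le C$. Define

$$F_S(t;g)=\int a(z)\prod_{i\in S}K_\delta(c_i(x,z))\prod_{j\ne l}g_j(z_j)\,dz_{-l}\ \Big|_{z_l=t}. \tag{7}$$

Two bases are *separated* if no input contains coordinates of both. For $S=\emptyset$ we take both bases to be empty.

**Lemma 2.** *Suppose that $S$ has two separated bases. Then $|F_S(t;g)|\le C$ for $g\in\mathcal G_{\boldsymbol\lambda}$, and for all $t_1,\ldots,t_n$,*

$$\mathrm E\sup_{g\in\mathcal G_{\boldsymbol\lambda}}\Big|\sum_\nu\varepsilon_\nu F_S(t_\nu;g)\Big|\le C\sqrt{n\log2\Lambda}.$$

*Proof.* Let $A,A'$ be the bases, and let $y$ collect all other unfrozen coordinates. Since the bases are separated,

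$$\prod_{j\ne l}g_j(z_j)=u_y(z_A)\,v_y(z_{A'}),\qquad\int\|u_y\|_2^2\|v_y\|_2^2\,dy\le1.$$

Here $u_y$ and $v_y$ are trigonometric polynomials of degree less than $\Lambda$ in each of at most two variables.

For fixed $t$ and $y$, consider the operator with kernel $a\prod_{i\in S}K_\delta(c_i)$ in the variables $(z_A,z_{A'})$. By (4), the absolute value of this kernel has bounded integrals in $z_A$ and in $z_{A'}$. Schur's test therefore bounds the operator norm on $L^2$ by $C$.

Let $M_{t,y}$ be the compression of this operator to the two spaces of trigonometric polynomials. It has norm at most $C$, and at most $(2\Lambda)^2$ rows and columns. Moreover, $F_S(t;g)=\int\langle u_y,M_{t,y}v_y\rangle\,dy$. The Cauchy–Schwarz inequality gives $|F_S|\le C$ and

$$\sup_g\Big|\sum_\nu\varepsilon_\nu F_S(t_\nu;g)\Big|^2\le\int\Big\|\sum_\nu\varepsilon_\nu M_{t_\nu,y}\Big\|^2dy.$$

The variable $y$ ranges over a set of bounded measure, so (5) finishes the proof. □

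We say that weights $\kappa_l(\boldsymbol\lambda)\ge1$ are *admissible of order $q$* if, for all $|\beta|\le q$ and all $x,t,t_1,\ldots,t_n$,

$$\sup_{g\in\mathcal G_{\boldsymbol\lambda}}|\partial_x^\beta D_l(x,t;g)|\le C\kappa_l(\boldsymbol\lambda)\qquad(l\ge0), \tag{8}$$

$$\mathrm E\sup_{g\in\mathcal G_{\boldsymbol\lambda}}\Big|\sum_\nu\varepsilon_\nu\partial_x^\beta D_l(x,t_\nu;g)\Big|\le C\kappa_l(\boldsymbol\lambda)\sqrt{n\log2\Lambda}\qquad(l\ge1). \tag{9}$$

For a signed measure $\mu$, write $\langle D_l(g),\mu\rangle$ for the function $x\mapsto\int D_l(x,t;g)\mu(dt)$, and put

$$N_{l,\boldsymbol\lambda}(\mu)=\sup_{g\in\mathcal G_{\boldsymbol\lambda}}\|\langle D_l(g),\mu\rangle\|_{C^q}.$$

Let $P_{n,l}$ be the empirical distribution of input $l$. We identify densities with measures.

**Lemma 3.** *If $w_{q+1}\ge2$ and $\kappa$ is admissible of order $q$, then*

$$\mathrm E\,N_{l,\boldsymbol\lambda}(P_{n,l}-p_l)\le C\kappa_l(\boldsymbol\lambda)\sqrt{(\log2\Lambda)/n}.$$

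*Proof.* Fix $\beta$ and the observed values $t_\nu$. Let $Z_x$ be the supremum inside the expectation in (9). By symmetrization, it suffices to show that $\mathrm E\sup_{x\in X}Z_x\le C\kappa_l\sqrt{n\log2\Lambda}$.

Take a $\rho$-net of $X$ with at most $C\rho^{-d}$ points. By (8), changing one sign changes $Z_x$ by at most $C\kappa_l$. The bounded differences inequality shows that $Z_x-\mathrm EZ_x$ is sub-Gaussian with variance parameter $C\kappa_l^2n$. Together with (9), this bounds the expected maximum over the net by

$$C\kappa_l\sqrt n\,\Big(\sqrt{\log2\Lambda}+\sqrt{\log(2/\rho)}\Big).$$

To pass from the net to $X$, expand each $g_j$ in the orthonormal trigonometric basis. There are at most $C\Lambda^C$ products of basis functions, and their coefficients are at most one in absolute value. Apply Lemma 1 and (6) to each product. The additional expected error is at most $C\Lambda^C\rho\sqrt{n\log(2/\rho)}$. Now take $\rho=(2\Lambda)^{-C'}$ with $C'$ large. □

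### 2.3 An Estimator of the Gradient

Given $q$, an exponent $\tau\in(0,s]$ and a cutoff $W\le\infty$, define the seminorm

$$N_l(\mu)=\sum_{\omega\in\mathbb Z^{k_l}}2^{-|\omega|_1}\Big|\int e^{\mathrm i\omega\cdot t}\mu(dt)\Big|+\sum_{\boldsymbol\lambda:\,\Lambda\le W}\pi_\tau(\boldsymbol\lambda)N_{l,\boldsymbol\lambda}(\mu).$$

It depends only on known quantities. The first sum is needed only in Section 3.4.

Choose $\hat p_l\in\mathcal P_l$ to minimize the convex function $p\mapsto N_l(P_{n,l}-p)$ to within $1/n$. In every case below, (8) shows that $N_l$ is continuous in total variation. We may therefore choose $\hat p_l$ measurably from a countable dense subset of $\mathcal P_l$.

Let $\hat h=D_0(\cdot\,;\hat p)$ be the joint probability function under the fitted densities. Our estimators are its derivatives.

Put $\Delta_l=\hat p_l-p_l$. The triangle inequality gives

$$N_l(\Delta_l)\le2N_l(P_{n,l}-p_l)+1/n. \tag{10}$$

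Let $p^{(l)}$ be the tuple with entries $\hat p_j$ for $j<l$ and $p_j$ for $j>l$. Replacing one density at a time gives

$$\hat h-h=\sum_{l=1}^k\langle D_l(p^{(l)}),\Delta_l\rangle. \tag{11}$$

**Lemma 4.** *Suppose that the hypotheses of Lemma 3 hold, that $W=\infty$, and that for some $\eta>0$,*

$$\sum_{\boldsymbol\lambda}\kappa_l(\boldsymbol\lambda)\pi_\tau(\boldsymbol\lambda)\Lambda^\eta<\infty\qquad(l=1,\ldots,k).$$

*Then $h$ and $h_l(\cdot,t)$ have derivatives up to order $q$ that are bounded and Hölder continuous, uniformly in $t$. Furthermore,*

$$\mathrm E\,N_l(P_{n,l}-p_l)\le Cn^{-1/2},\qquad\mathrm E\|\hat h-h\|_{C^q}\le Cn^{-1/2}.$$

*Proof.* Expand the densities in $h_l=D_l(p)$ into their frequency components. By (3) and (8), the series converges in $C^q$, uniformly in $t$.

For $g\in\mathcal G_{\boldsymbol\lambda}$, Lemma 1 and (8) bound the increment of $\partial_x^\beta D_l$ between $x$ and $x'$ by

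$$C\min\{\kappa_l,\Lambda^C|x-x'|\}\le C\kappa_l\Lambda^{C\theta}|x-x'|^\theta.$$

For small $\theta>0$ this is summable against $\pi_\tau$. This proves the regularity of $h_l$, and that of $h=\int h_l\,p_l$ follows.

The bound on $\mathrm EN_l$ follows by summing Lemma 3, since each empirical Fourier coefficient has mean error at most $n^{-1/2}$.

Finally, suppose that $\|g_{j,\lambda}\|_2\le b_j\lambda^{-\tau}$ for all $j\ne l$ and all $\lambda$. The same expansion gives

$$\|\langle D_l(g),\mu\rangle\|_{C^q}\le N_l(\mu)\prod_{j\ne l}b_j. \tag{12}$$

Apply (12) to each term of (11), and use (3) and (10). □

**Theorem 1.** *Suppose that Assumptions 1 to 3 hold, with any $s\in(0,1)$. Then $h$ is continuously differentiable near $X$. The estimator with $q=1$, $\tau=s/2$ and $W=\infty$ satisfies*

$$\mathrm E\sup_{x\in X}\Big(|\hat h(x)-h(x)|+|\nabla\hat h(x)-\nabla h(x)|\Big)\le Cn^{-1/2},$$

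*uniformly over $p_j\in\mathcal P_j$.*

*Proof.* The function $D_l^\delta$ and its first derivatives are finite sums of terms (7) with $|S|\le1$. The undifferentiated factors $H_\delta(c_i)$ are absorbed into $a$.

Since $w_1\ge3$, each $c_i$, $i\in I$, has nonzero partial derivatives at the center in two different inputs other than $l$. These give separated bases. By Lemma 2, the bounds (8) and (9) hold for $D_l^\delta$ with $\kappa_l=1$. They pass to $D_l$ by Lemma 1 and Fatou's lemma. Lemma 4 now applies with any $0<\eta<\tau$. □

## 3 Analysis of Hessian

### 3.1 Background

The Hessian formula of Hong and Jiang (2017) contains two new kinds of terms. One involves a pair of active constraints, and the other is the derivative of a surface integral. We strengthen the rank condition to handle the first kind.

**Assumption 4.** *$w_2\ge3$ and $w_3\ge2$.*

Write $r=w_1$, so that $r\ge3$. For $l\ge1$, let $\kappa_l(\boldsymbol\lambda)$ be the $(r-1)$th largest entry of $(\lambda_j)_{j\ne l}$. Let $\kappa_0(\boldsymbol\lambda)$ be the $r$th largest entry of $(\lambda_1,\ldots,\lambda_k)$.

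### 3.2 Bounds on the Terms of the Hessian

**Lemma 5.** *Suppose that Assumption 4 holds and $|S|=2$. Then both conclusions of Lemma 2 hold with an additional factor $\kappa_l(\boldsymbol\lambda)$, whether or not $S$ has separated bases.*

*Proof.* Consider the Jacobian of $(c_i)_{i\in S}$ at the center. For $j\ne l$, let $E_j\subset\mathbb R^2$ be the span of the columns belonging to input $j$. Since $w_2\ge3$, every line through the origin fails to contain at least two of the $E_j$, and at least three if $l=0$.

Separated bases exist in the following three cases.

- Some $E_j$ equals $\mathbb R^2$. The other spaces do not lie in one line, so they supply a second base.
- No $E_j$ equals $\mathbb R^2$, and two of them are the same line. Pair these two with two spaces outside that line.
- The nonzero $E_j$ are distinct lines, and there are at least four. Take two disjoint pairs.

In these cases Lemma 2 applies.

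In the remaining case there are exactly three nonzero $E_j$, and they are distinct lines. This forces $l\ge1$ and $r\le4$. The smallest of the three corresponding frequencies, say $\lambda_*$, is therefore at most $\kappa_l$.

Choose a coordinate with a nonzero column in each of the three inputs. Call them $z',z'',z_*$, with $z_*$ in the input of frequency $\lambda_*$. Any two of them form a base. Let $y$ collect the other unfrozen coordinates, and expand in $z_*$:

$$\prod_{j\ne l}g_j=\sum_e u_{y,e}(z')\,v_y(z'')\,e(z_*),\qquad\sum_e\int\|u_{y,e}\|_2^2\|v_y\|_2^2\,dy\le1.$$

Here $e$ runs over at most $2\lambda_*$ orthonormal trigonometric functions, each bounded by one.

By (4), the kernel $\int a\,e(z_*)\prod_{i\in S}K_\delta(c_i)\,dz_*$ has bounded absolute integrals in $z'$ and in $z''$. We may thus repeat the proof of Lemma 2 with $(y,e)$ in place of $y$. The new variable ranges over a set of measure at most $C\lambda_*$. Both bounds are therefore multiplied by $\sqrt{\lambda_*}\le\kappa_l$. □

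**Lemma 6.** *Under Assumption 4, the weights $\kappa_l$ are admissible of order two.*

*Proof.* A derivative of $D_l^\delta$ of order at most two is a finite sum of terms (7) and terms

$$\int a\,K_\delta'(c_i)\prod_{i'\in I\setminus\{i\}}H_\delta(c_{i'})\prod_{j\ne l}g_j\,dz_{-l}, \tag{13}$$

where $a$ is a fixed smooth function compactly supported in a cube. The terms (7) are covered by Lemmas 2 and 5.

For (13), note that $\nabla_zc_i$ at the center involves at least $r-1$ unfrozen inputs, and at least $r$ if $l=0$. Among them choose an input $j$ with the smallest frequency. Then $\lambda_j\le\kappa_l$.

Let $\partial$ denote differentiation in a coordinate of this input for which $\partial c_i\ne0$ at the center. Write $K_\delta'(c_i)=\partial[K_\delta(c_i)]/\partial c_i$ and integrate by parts. There are three kinds of terms.

- If $\partial$ falls on $a/\partial c_i$, we obtain (7) with $S=\{i\}$.
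- If it falls on $H_\delta(c_{i'})$, we obtain (7) with $S=\{i,i'\}$.
- If it falls on $g_j$, we obtain (7) with $S=\{i\}$ and with $g_j$ replaced by $\partial g_j$. This function lies in $V_{\lambda_j}$ and has norm at most $\lambda_j\le\kappa_l$.

Lemma 2 covers the first and third kinds, and Lemma 5 covers the second. This proves (8) and (9) for $D_l^\delta$. Lemma 1 and Fatou's lemma allow us to let $\delta\to0$. □

### 3.3 An Estimator of the Hessian

We use the estimator of Section 2.3 with $q=2$. If $(r-1)s>1$, take $W=\infty$ and let $\tau$ be the midpoint of $1/(r-1)$ and $s$. Otherwise take $\tau=s$ and $W=(n/\log n)^{1/(2s)}$.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold and that $rs>1$, where $r=w_1$. Then $h$ is twice continuously differentiable near $X$. Uniformly over $p_j\in\mathcal P_j$,*

$$\mathrm E\|\hat h-h\|_{C^2}\le C\begin{cases}n^{-1/2},&(r-1)s>1,\\[2pt] n^{-1/2}(\log n)^{3/2},&(r-1)s=1,\\[2pt] (\log n/n)^{(rs-1)/(2s)},&(r-1)s<1.\end{cases}$$

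*Proof.* We have $\kappa_0\le\prod_j\lambda_j^{1/r}$. By (3) and (8), the frequency expansion of $D_0(\cdot\,;p)$ converges in $C^2$ when $s>1/r$. Hence $h$ and $\hat h$ are $C^2$.

For $l\ge1$ we have $\kappa_l\le\prod_{j\ne l}\lambda_j^{1/(r-1)}$. If $(r-1)s>1$, Lemma 4 therefore gives the result.

Suppose now that $(r-1)s\le1$. Define

$$G(W)=\sum_{\text{dyadic }\lambda\le W}\lambda^{1-(r-1)s}.$$

Fix the ordering of the entries of $\boldsymbol\lambda$ and the value $\lambda$ of the $(r-1)$th largest. In the sum of $\pi_s$, each of the $r-2$ larger entries contributes a factor at most $C\lambda^{-s}$. Each smaller entry contributes a constant. Therefore

$$\sum_{\Lambda\le W}\kappa_l\pi_s\le CG(W)\qquad(l\ge1). \tag{14}$$

For $l=0$, removing the largest entry turns the $r$th largest into the $(r-1)$th largest. Thus (14) and $rs>1$ give

$$\sum_{\Lambda>W}\kappa_0\pi_s\le C\sum_{\text{dyadic }\Lambda>W}\Lambda^{-s}G(\Lambda)\le CW^{-s}G(W). \tag{15}$$

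Expand $p^{(l)}$ in (11) into frequency components. The terms with $\Lambda\le W$ have total $C^2$ norm at most $CN_l(\Delta_l)$. By (10), Lemma 3 and (14), the expectation of this quantity is at most $CG(W)\sqrt{(\log2W)/n}$.

In the terms with $\Lambda>W$, expand $\Delta_l$ as well. Its components also satisfy (3). By (8) with $l=0$ and (15), these terms have total norm at most $CW^{-s}G(W)$.

With our choice of $W$, the sum of the two bounds is at most $CW^{-s}G(W)$. Finally, $G(W)\le CW^{1-(r-1)s}$ if $(r-1)s<1$, and $G(W)\le C\log 2W$ if $(r-1)s=1$. □

### 3.4 Chance-Constrained Programs

For inference we apply a standard one-step correction. Let $\hat h_l=D_l(\hat p)$ and define

$$\tilde h(x)=\sum_{l=1}^k\frac1n\sum_{\nu=1}^n\hat h_l(x,\xi_l^\nu)-(k-1)\hat h(x).$$

Each average is a conditional Monte Carlo estimator. It keeps the observations of one input and integrates out the other inputs under their fitted densities. Put

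$$\psi(x,\xi)=\sum_{l=1}^k\big(h_l(x,\xi_l)-h(x)\big).$$

**Lemma 7.** *In the setting of Theorem 1 with $q=1$, or of Theorem 2 with $q=2$ and $(r-1)s>1$,*

$$\Big\|\tilde h-h-\frac1n\sum_{\nu=1}^n\psi(\cdot,\xi^\nu)\Big\|_{C^q}=o_P(n^{-1/2}),\qquad\|\tilde h-h\|_{C^q}=O_P(n^{-1/2}).$$

*Proof.* Let $\mu_l=P_{n,l}-p_l$. Since $\tilde h=\hat h+\sum_l\langle\hat h_l,\mu_l-\Delta_l\rangle$, Equation (11) gives

$$\tilde h-h=\sum_l\langle h_l,\mu_l\rangle+\sum_l\langle\hat h_l-h_l,\mu_l\rangle+\sum_l\langle D_l(p^{(l)})-\hat h_l,\Delta_l\rangle.$$

The first sum is the average of $\psi$. It is $O_P(n^{-1/2})$ by (12) and Lemma 4.

In the other two sums, each difference telescopes into terms $D_l(g)$. In each such term, one entry of $g$ is $\pm\Delta_j$ and the other entries are densities in our classes. By (10) and (12), these sums are $O_P(b_nn^{-1/2})$, where

$$b_n=\max_j\sup_\lambda\lambda^\tau\|\Delta_{j,\lambda}\|_2.$$

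The first sum in the definition of $N_j$ forces $\|\Delta_{j,\lambda}\|_2\to0$ in probability for each fixed $\lambda$. Also $\|\Delta_{j,\lambda}\|_2\le C\lambda^{-s}$ and $\tau<s$. Hence $b_n\to0$ in probability. □

**Assumption 5.** *The objective $f$ is continuous on $X$. Problem (1) has a unique solution $x^*$, which is interior to $X$, and $f$ and $h$ are $C^2$ near $x^*$. Moreover, $h(x^*)=1-\alpha$, $\nabla f(x^*)=\gamma\nabla h(x^*)\ne0$ for some $\gamma$, and*

$$J=\begin{pmatrix}\nabla^2f(x^*)-\gamma\nabla^2h(x^*)&-\nabla h(x^*)\\-\nabla h(x^*)^T&0\end{pmatrix}$$

*is nonsingular.*

Fix $b\in\mathbb R$. Let $\tilde x$ be a global minimizer of $f$ over $\{x\in X:\tilde h(x)\ge1-\alpha+b/\sqrt n\}$.

**Theorem 3.** *Suppose that Assumption 5 holds in either setting of Lemma 7. With probability tending to one, $\tilde x$ exists and has a Lagrange multiplier $\tilde\gamma$. Furthermore,*

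$$\sqrt n\begin{pmatrix}\tilde x-x^*\\ \tilde\gamma-\gamma\end{pmatrix}\Rightarrow J^{-1}\begin{pmatrix}\gamma Z_1\\ Z_0-b\end{pmatrix},$$

*where $(Z_1,Z_0)$ is centered normal with the covariance of $(\nabla_x\psi(x^*,\xi),\psi(x^*,\xi))$. The variance $\sigma^2$ of $Z_0$ is at most $\alpha(1-\alpha)$. If $\sigma>0$, then*

$$\Pr\{h(\tilde x)\ge1-\alpha\}\to\Phi(b/\sigma),$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Since $\nabla h(x^*)\ne0$, there are points arbitrarily close to $x^*$ at which $h>1-\alpha$. Each of them is feasible for the estimated problem with probability tending to one. Uniform convergence of $\tilde h$, compactness of $X$, and uniqueness of $x^*$ then give $\tilde x\to x^*$ in probability.

Consequently, with probability tending to one, $\tilde x$ is interior, $\nabla f(\tilde x)\ne0$ and $\nabla\tilde h(\tilde x)\ne0$. The estimated constraint is then active and has a multiplier $\tilde\gamma$, and $\tilde\gamma\to\gamma$ in probability. With $R=\tilde h-h$, the optimality conditions read

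$$\nabla f(\tilde x)-\tilde\gamma\nabla h(\tilde x)=\tilde\gamma\nabla R(\tilde x),\qquad1-\alpha-h(\tilde x)=R(\tilde x)-b/\sqrt n. \tag{16}$$

By Lemma 4, $\psi$ and $\nabla_x\psi$ are bounded and uniformly Hölder in $x$. Lemma 7, symmetrization and (6) show that replacing $\tilde x$ by $x^*$ in $R$ and $\nabla R$ costs $o_P(n^{-1/2})$. By the central limit theorem, $\sqrt n$ times the right sides of (16) converges in distribution to $(\gamma Z_1,Z_0-b)$.

The left sides of (16) are continuously differentiable functions of $(\tilde x,\tilde\gamma)$. They vanish at $(x^*,\gamma)$ and have Jacobian $J$ there. The inverse function theorem gives the first limit, and the second equation of (16) gives the feasibility probability.

Finally, $\psi(x^*,\xi)$ is the orthogonal projection of the centered feasibility indicator onto sums of functions of single inputs. Hence $\sigma^2\le\alpha(1-\alpha)$. □

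Thus the buffer $\sigma\Phi^{-1}(1-\epsilon)/\sqrt n$ gives feasibility with limiting probability $1-\epsilon$. Under Theorem 2, the estimated Hessian also gives a consistent estimate of $J$, which is needed to assess the error of the solution.

## 4 Examples and Lower Bounds

### 4.1 Checking the Rank Conditions

Let the vector of constraints be $c(x,\xi)=b(x)-\sum_{j=1}^kT_j(x)\xi_j$, where $b$ and $T_j$ are smooth and each $T_j(x)$ has full row rank. For instance, $\xi_j$ may be the vector of dependent demands at several sites in period $j$, with the periods independent. Then $w_1=w_2=w_3=k$. Three periods suffice for a root-$n$ gradient. If the densities are bounded and of bounded variation, four periods suffice for a root-$n$ Hessian.

The test problem of Hong and Jiang (2017) has $c_i=M^2-\sum_jx_j^2\xi_{ij}^2$, with independent scalar inputs $\xi_{ij}$. Consider its version with bounded inputs, $|\xi_{ij}|\le L$. If $2L^2\max_jx_j^2<M^2$ on $X$, every active constraint has at least three nonzero summands. Different constraints use different inputs, so Assumptions 3 and 4 both hold.

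### 4.2 Sharpness

The worst-case error of an estimator means the supremum of its expected error over the densities allowed by Assumption 1. Part (a) below is a version of the bound of Bickel and Ritov (1988), and we include its proof for completeness.

**Theorem 4.** *Let all inputs be scalar and $B\ge4$. In each of the following cases there is $c_0>0$ such that the stated bound holds for every estimator and all large $n$.*

*(a) Let $c_1=x-\xi_1-\xi_2$ and $s<1/4$. The worst-case error in estimating $h'(1)$ is at least $c_0n^{-4s/(4s+1)}$.*

*(b) Let $c_1=x-\sum_{j\le r}\xi_j$, with $r\ge3$ and $1/r<s\le1/(r-1)$. The worst-case error in estimating $h''$ in the supremum norm on $[0,r]$ is at least $c_0(\log n/n)^{(rs-1)/(2s)}$.*

*(c) Let $c_1=x_1-\sum_{j\le r}\xi_j$ and $c_2=x_2-\sum_{j\le r+2}\xi_j$, with $r\ge3$ and $s<1/4$. The worst-case error in estimating $\partial^2h/\partial x_1\partial x_2$ at $(r/2,r/2+1)$ is at least $c_0n^{-4s/(4s+1)}$.*

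*Proof.* We compare uniform inputs with a mixture of alternatives. Suppose that every alternative changes the target by at least $\Gamma$. Suppose also that the $\chi^2$ divergence of the mixture from the uniform model, for the whole sample, is at most one. Their total variation distance is then at most $1/2$, so any test between them has an error probability of at least $1/4$. Testing whether an estimate lies within $\Gamma/2$ of the target under the uniform model shows that its worst-case error is at least $\Gamma/8$.

Our alternatives have the form $1+au$ on $[0,1]$. Here $a=W^{-s}/2$ for a positive integer $W$, $\int u=0$, $|u|\le1$, and the extension of $u$ by zero has total variation at most $10W$. Such a function satisfies $\|u(\cdot+v)-u\|_2^2\le\min\{4,20W|v|\}$. Since $s\le1/2$, the $L^2$ modulus of the density is at most $(\sqrt2+\sqrt5)|v|^s$. Hence (2) holds with $B=4$.

(a) Divide $[0,1]$ into $W=\lceil n^{2/(4s+1)}\rceil$ equal intervals, and choose independent signs $\sigma_1,\ldots,\sigma_W$. Let $u=\sigma_i$ on the left half of interval $i$ and $u=-\sigma_i$ on its right half. Set $p_1=1+au$ and $p_2(z)=p_1(1-z)$.

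Then $h'(1)=\int p_1^2=1+a^2$, whereas uniform inputs give $h'(1)=1$. With $\sigma'$ an independent copy of $\sigma$,

$$1+\chi^2=\mathrm E\Big(1+\frac{a^2}W\sum_i\sigma_i\sigma_i'\Big)^{2n}\le\exp(2n^2a^4/W)\le e^{1/8}.$$

We may therefore take $\Gamma=a^2$, which has the stated order.

(b) Let $W=\lceil(rn/\log n)^{1/(2s)}\rceil$. Choose $\omega$ uniformly from $\{W+1,\ldots,2W\}$, and give every input the density $1+a\cos(2\pi\omega z)$. Different frequencies are orthogonal, so

$$\chi^2\le W^{-1}(1+a^2/2)^{rn}\le W^{-1}n^{1/8}\to0.$$

For $x\in[0,1]$, the density of the sum of the inputs modulo one is

$$\sum_{i=0}^{r-1}h'(x+i)=1+2(a/2)^r\cos(2\pi\omega x).$$

For uniform inputs this density is constant. Both versions of $h$ are $C^2$ by Theorem 2. Differentiation shows that their second derivatives differ in supremum norm by at least $\Gamma=(4\pi/r)W(a/2)^r$. This is of order $W^{1-rs}$, as required.

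(c) The mixed derivative equals the density of $\sum_{j\le r}\xi_j$ at $x_1$, multiplied by the density of $\xi_{r+1}+\xi_{r+2}$ at $x_2-x_1$. Keep the first $r$ inputs uniform, and apply the construction in (a) to the last two. □

Part (a) shows that $w_1\ge3$ cannot be replaced by $w_1\ge2$ in Theorem 1. Part (b) matches Theorem 2 below the threshold, including the logarithm. It also rules out the rate $n^{-1/2}$ at the threshold itself.

In part (c), $w_1=r$ may be arbitrarily large, but $w_2=2$. The condition $w_2\ge3$ in Theorem 2 therefore cannot be weakened to $w_2\ge2$. This obstruction is specific to joint constraints.

## 5 Conclusions

For smooth constraints with independent bounded inputs, and under the stated rank conditions, the loss caused by kernel smoothing can be avoided without knowing the input distributions. Three inputs per active constraint and any positive smoothness give a root-$n$ gradient. With $r$ inputs, the Hessian has the sharp threshold $s>1/(r-1)$. The estimators also yield limit distributions and buffers for nondegenerate CCPs.

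Several questions remain. Our estimator solves an infinite-dimensional convex program, and we have not given an efficient implementation. It uses known values of $s$ and $B$, and its constants depend on the dimensions and on the constraints. We have not treated unbounded inputs or constraints whose rank drops on small sets. Finally, at $s=1/(r-1)$ our upper and lower bounds for the Hessian differ by a factor $\log n$.

## References

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms*, 5:271–284, 1994.

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A*, 50:381–393, 1988.

G. Feng and G. Liu. Conditional Monte Carlo: A change-of-variables approach. arXiv:1603.06378, 2016.

E. W. Frees. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89:517–525, 1994.

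M. C. Fu, L. J. Hong, and J. Q. Hu. Conditional Monte Carlo estimation of quantile sensitivities. *Management Sci.*, 55:2019–2027, 2009.

E. Giné and D. M. Mason. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35:1105–1145, 2007.

B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Ann. of Math.*, 167:481–547, 2008.

L. J. Hong and G. Jiang. Gradient and Hessian of joint probability function with applications on chance-constrained programs. *J. Oper. Res. Soc. China*, 5:431–455, 2017.

Z. Landau and A. Russell. Random Cayley graphs are expanders: A simple proof of the Alon–Roichman theorem. *Electron. J. Combin.*, 11:R62, 2004.

A. Peña-Ordieres, J. R. Luedtke, and A. Wächter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM J. Optim.*, 30:2221–2250, 2020.

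Y. Peng, M. C. Fu, J. Q. Hu, and B. Heidergott. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.*, 66:487–499, 2018.

A. Schick and W. Wefelmeyer. Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.*, 16:925–935, 2004.

R. P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61:123–137, 1993.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230, 2015.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774, 1985.
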